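# A short proof of local superefficiency for data-driven projection density estimators in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bosq and Blanke showed that a projection density estimator truncated at its last large empirical coefficient attains parametric rates at every density with a finite expansion. We prove this directly from the definition of strong mixing. The idea is to stop an exponential product when it reaches 1, after which the covariance inequality for bounded variables is enough. No coupling, Bernstein inequality or limit theorem for dependent variables is quoted. The assumptions are unchanged, and the almost sure statements and the Gaussian limit are obtained as $T\to\infty$ through all real values.

*MSC:* 62G07, 62M, 60E15

*Keywords:* Density estimation, superefficiency, strong mixing, Ville's inequality

## 1 Introduction

This note concerns the data-driven projection density estimator $\hat f_T$ of Bosq and Blanke (2004), computed from a process observed on $[0,T]$. Their main result carries the i.i.d. theory of Bosq (2002) over to mixing processes. On the class $\mathcal F_0$ of densities with a finite expansion, $\hat f_T$ has quadratic risk of order $1/T$, uniform error of order $(\ln\ln T/T)^{1/2}$, and a Gaussian limit. Our aim is a short, self-contained proof.

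The difficulty is a Gaussian tail bound for the empirical coefficients, slightly beyond the scale $(\ln T/T)^{1/2}$. Bosq and Blanke obtain it by applying the coupling lemma of Rio (2000) recursively, and then Bernstein's inequality. They also quote a law of the iterated logarithm and a central limit theorem for mixing sequences. Bounds of this kind are available by other routes. Dedecker, Gouëzel and Merlevède (2010, Proposition 1.11) use martingale approximation, and deduce an iterated logarithm bound from their maximal inequality. Merlevède, Peligrad and Rio (2009) apply the covariance inequality to exponentials of block sums. This costs the supremum of the exponential, so their direct argument (Lemma 8) covers only Laplace parameters of order $T^{-1/2}$, which is too small here. They go further by a recursion over Cantor-like sets.

We avoid that cost by stopping the exponential before it becomes large. The stopping device is due to Ville (1939), blocking goes back to Bernstein (1927), and the resulting tail bound is known up to constants from the works above. Our contribution is the observation that Ville's argument works under strong mixing with an additive error (Lemma 6.1), which we have not seen elsewhere. It replaces the coupling lemma and Bernstein's inequality. Since it gives a maximal inequality, it replaces the law of the iterated logarithm as well.

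Section 2 fixes the framework, and Section 3 states the main result. Sections 4 and 5 recover the rates outside $\mathcal F_0$ and the comparison with the local time estimator. All proofs are in Section 6.

## 2 Notation and assumptions

Let $(E,\mathcal B,\mu)$ be a $\sigma$-finite measure space and $(e_j,\ j\ge0)$ an orthonormal system in $L^2(\mu)$, whose norm is written $\|\cdot\|$. The process $X=(X_t,\ t\in\mathbb R)$ is measurable and $E$-valued, and each $X_t$ has the $\mu$-density
$$f=\sum_{j\ge0}a_je_j,\qquad \sum_{j\ge 0} a_j^2<\infty .$$
Thus $a_j=\mathrm E\,e_j(X_0)$. We write $f\in\mathcal F_0$ if there is a last index $K=K(f)$ with $a_K\ne0$, and $f\in\mathcal F_1$ otherwise.

Given thresholds $\gamma_T\to0$ and integers $k_T\to\infty$ with $k_T/T\to0$, put
$$\hat a_{jT}=\frac1T\int_0^Te_j(X_t)\,dt,\qquad \hat k_T=\max\{j\le k_T:\ |\hat a_{jT}|\ge\gamma_T\},\qquad \hat f_T=\sum_{j=0}^{\hat k_T}\hat a_{jT}e_j,$$
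with $\hat k_T=k_T$ when no coefficient reaches the threshold.

For $\sigma$-algebras $\mathcal C$ and $\mathcal D$, let $\alpha(\mathcal C,\mathcal D)$ be the supremum of $|P(C\cap D)-P(C)P(D)|$ over $C\in\mathcal C$, $D\in\mathcal D$. Set
$$\alpha_X(u)=\sup_h\,\alpha\big(\sigma(X_t,\,t\le h),\ \sigma(X_t,\,t\ge h+u)\big).$$

We keep the two hypotheses of Bosq and Blanke. Superefficiency is obtained under $H_2$. The weaker bounds under $H_1$ are included for completeness.

**$H_1$.** The law of $(X_{s+h},X_{t+h})$ does not depend on $h$. For some $p\in(2,\infty]$,
$$\sup_j\|e_j(X_0)\|_p<\infty,\qquad \int_0^\infty\alpha(\sigma(X_0),\sigma(X_u))^{1-2/p}\,du<\infty.$$
Moreover $\gamma_T\asymp T^{-\gamma}$ and $k_T\asymp T^\beta$, where $\gamma>0$ and $0<\beta<1$.

**$H_2$.** $X$ is strictly stationary and, for some $a,b>0$,
$$M=\sup_j\|e_j(X_0)\|_\infty<\infty,\qquad \alpha_X(u)\le ae^{-bu},\qquad \gamma_T=\Big(\frac{\ln T\,\ln\ln T}{T}\Big)^{1/2}.$$

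Under $H_2$ we write
$$v=\frac{8aM^2}{b},\qquad \sigma_j^2=2\int_0^\infty\operatorname{Cov}(e_j(X_0),e_j(X_u))\,du .$$
For functions on $E$, $\|\cdot\|_\infty$ is the essential supremum under the law of $X_0$. If the $e_j$ are uniformly bounded on all of $E$, the same proofs apply to the supremum over $E$.

## 3 Rates of $\hat f_T$ over $\mathcal F_0$

The four propositions below form the main result and are numbered as in Bosq and Blanke (2004). Throughout, $T\to\infty$ through real values, whereas their almost sure statements and Gaussian limit are along sequences. First, the truncation index finds $K$.

**Proposition 3.1** *Let $f\in\mathcal F_0$.*

*1) Under $H_1$, $P(\hat k_T\ne K)=\mathcal O(T^{\beta+2\gamma-1})$.*

*2) Under $H_2$, $P(\hat k_T\ne K)=o(T^{-\delta})$ for every $\delta>0$. Almost surely, $\hat k_T=K$ for all large $T$.*

This determines the quadratic risk.

**Proposition 3.2** *Let $f\in\mathcal F_0$.*

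*1) Under $H_1$, $\mathrm E\|\hat f_T-f\|^2=\mathcal O(T^{\beta-1})$.*

*2) Under $H_2$,*
$$T\,\mathrm E\|\hat f_T-f\|^2\longrightarrow\sum_{j=0}^K\sigma_j^2. \tag{3.1}$$

It also controls the uniform error.

**Proposition 3.3** *Let $f\in\mathcal F_0$ and assume $H_2$. Then $P(\|\hat f_T-f\|_\infty\ge\varepsilon)=o(T^{-\delta})$ for all $\varepsilon,\delta>0$, and*
$$\|\hat f_T-f\|_\infty=\mathcal O\Big(\big(\tfrac{\ln\ln T}{T}\big)^{1/2}\Big)\quad\text{almost surely.} \tag{3.2}$$

The last statement identifies the limit law.

**Proposition 3.4** *Let $f\in\mathcal F_0$ and assume $H_2$. Then $\sqrt T(\hat f_T-f)$ converges weakly in $L^2(\mu)$ to $N=\sum_{j=0}^KN_je_j$, where $(N_0,\dots,N_K)$ is a centred Gaussian vector with*
$$\mathrm E\,N_jN_l=\int_{\mathbb R}\operatorname{Cov}(e_j(X_0),e_l(X_u))\,du .$$

Thus $N$ is carried by a space of dimension $K+1$. The assertion about its support in the original paper must be read in this sense, since $N_0=0$ when $e_0$ is constant.

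**Remark 3.1** These results concern a fixed $f$. Corollary 3.1 of Bosq and Blanke (2004) also asserts an $\mathcal O(1/T)$ risk uniformly over $K(f)\le K_0$. That assertion fails without a lower bound on $|a_K|$. Section 6.7 gives a counterexample and a corrected version.

## 4 Asymptotic behaviour of $\hat f_T$ over $\mathcal F_1$

For $\eta>0$, let $q(\eta)$ be the least $q\ge0$ such that $|a_j|\le\eta$ for all $j>q$. Fix $\varepsilon>0$ and $0<\varepsilon'<1$, and put
$$q_T=q((1+\varepsilon)\gamma_T),\qquad q_T'=q((1-\varepsilon')\gamma_T),\qquad E_T=\{q_T\le\hat k_T\le q'_T\}.$$
The next statement recovers Propositions 4.2 and 4.3 of Bosq and Blanke (2004).

**Proposition 4.1** *Let $f\in\mathcal F_1$ and suppose $q_T\le k_T$.*

*1) Under $H_1$, $P(E_T^c)=\mathcal O(T^{\beta+2\gamma-1})$ and*
$$\mathrm E\|\hat f_T-f\|^2\le\mathcal O(T^{\beta+2\gamma-1})+\sum_{j>q_T}a_j^2.$$

*2) Under $H_2$, $P(E_T^c)=o(T^{-\delta})$ for every $\delta>0$, and*
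$$\mathrm E\|\hat f_T-f\|^2\le\mathcal O(q'_T/T)+\sum_{j>q_T}a_j^2 .$$

For geometrically decreasing coefficients, we improve the uniform rate $(\ln T)^{3/2}/\sqrt T$ of their Proposition 4.4.

**Proposition 4.2** *Assume $H_2$, $|a_j|\asymp\rho^j$ with $0<\rho<1$, and $k_T/\ln T\to\infty$. Then*
$$\|\hat f_T-f\|_\infty=\mathcal O\Big(\ln T\,\big(\tfrac{\ln\ln T}{T}\big)^{1/2}\Big)\quad\text{almost surely.}$$

## 5 Comparison with the local time estimator

Suppose that $X$ has a square-integrable local time. This means that, for each $T$, there is $\ell_T\in L^2(\mu\otimes P)$ with $\int_0^T\varphi(X_t)\,dt=\int_E\varphi\,\ell_T\,d\mu$ for measurable $\varphi\ge0$. The local time estimator is $f_{T,0}=\ell_T/T$.

**Proposition 5.1** *Under $H_2$, $\ \liminf_{T\to\infty} T\,\mathrm E\|f_{T,0}-f\|^2\ge\sum_{j\ge0}\sigma_j^2$.*

With (3.1), this gives Proposition 5.3 of Bosq and Blanke (2004). On $\mathcal F_0$, the estimator $\hat f_T$ is asymptotically strictly better than $f_{T,0}$ whenever $\sigma_j^2>0$ for some $j>K$.

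## 6 Proofs

We assume $H_2$ except in Section 6.6. Write
$$S_j(t)=\int_0^t(e_j(X_s)-a_j)\,ds,\qquad D_j=\hat a_{jT}-a_j=S_j(T)/T .$$
By Fubini's theorem, each $S_j$ is almost surely $2M$-Lipschitz. The same theorem shows that $\int_Ie_j(X_t)\,dt$ lies in the closed span in $L^2(P)$ of the $e_j(X_t)$, $t\in I$. It is therefore $\sigma(X_t,\,t\in I)$-measurable up to a null set.

### 6.1 A maximal inequality

If $U$ and $V$ take values in intervals of lengths $L$ and $L'$, then
$$|\operatorname{Cov}(U,V)|=\Big|\iint\operatorname{Cov}(\mathbf 1_{\{U>s\}},\mathbf 1_{\{V>t\}})\,ds\,dt\Big|\le LL'\,\alpha(\sigma(U),\sigma(V)). \tag{6.1}$$
This classical inequality (Ibragimov, 1962) is the only property of mixing that we use. It gives $|\operatorname{Cov}(e_j(X_0),e_j(X_u))|\le4M^2ae^{-b|u|}$. Hence, for a bounded Borel set $I$ of Lebesgue measure $|I|$,
$$\operatorname{Var}\int_Ie_j(X_t)\,dt\le v|I|, \tag{6.2}$$
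and, by dominated convergence,
$$T\,\mathrm ED_j^2=2\int_0^T\Big(1-\frac uT\Big)\operatorname{Cov}(e_j(X_0),e_j(X_u))\,du\longrightarrow\sigma_j^2. \tag{6.3}$$

**Lemma 6.1** *Let $\xi_1,\dots,\xi_n$ take values in $[0,3]$ and have mean 1. Suppose that $\alpha(\sigma(\xi_1,\dots,\xi_{i-1}),\sigma(\xi_i))\le\alpha$ for each $i$. Then, for $w>0$,*
$$P\Big(\max_{k\le n}\ w\,\xi_1\cdots\xi_k\ge1\Big)\le w+3n\alpha .$$

*Proof.* Put $W_0=w$ and
$$W_i=W_{i-1}+U_i(\xi_i-1),\qquad U_i=W_{i-1}\mathbf 1_{\{W_{i-1}<1\}}.$$
Thus $W_i$ equals $w\xi_1\cdots\xi_i$ up to the first time this product is at least 1, and is constant afterwards. In particular $W_n\ge0$, and $W_n\ge1$ on the event considered. Since $U_i$ is a function of $\xi_1,\dots,\xi_{i-1}$ with values in $[0,1]$, (6.1) bounds the probability by
$$\mathrm EW_n=w+\sum_{i=1}^n\operatorname{Cov}(U_i,\xi_i)\le w+3n\alpha.\qquad\square$$

**Lemma 6.2** *Let $c=1/(18v)$. There is $T_0=T_0(M,a,b)$ such that, for $T\ge T_0$, $j\ge0$ and $1\le x\le\ln T$,*
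$$P\Big(\sup_{0\le t\le T}|S_j(t)|\ge x\sqrt T\Big)\le5e^{-cx^2}.$$

*Proof.* Cut $[0,T]$ into $2n$ blocks of length $r=T/(2n)$, where $n=\lceil T^{2/3}\rceil$. Put $z=x\sqrt T/3$ and $\lambda=z/(vT)$. Since $r\sim T^{1/3}/2$, for large $T$ we have $2Mr\le z$ and $2Mr\lambda\le1$, uniformly in $x$.

If $|S_j|$ reaches $3z$, it is at least $2z$ at the end of some block. Consider the increments of $S_j$ over the odd blocks, those over the even blocks, and the negatives of these two sequences. One of the four sequences must then have a partial sum at least $z$.

Let $V_1,\dots,V_n$ be any one of the four. We have $\mathrm EV_i=0$, $|\lambda V_i|\le1$ and, by (6.2), $\mathrm EV_i^2\le vr$. As $1+y\le e^y\le1+y+y^2$ for $|y|\le1$,
$$1\le\mathrm Ee^{\lambda V_i}\le e^{\lambda^2vr}.$$
So the variables $\xi_i=e^{\lambda V_i}/\mathrm Ee^{\lambda V_i}$ satisfy the hypotheses of Lemma 6.1 with $\alpha=ae^{-br}$. If $V_1+\dots+V_k\ge z$, then
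$$\xi_1\cdots\xi_k\ge\exp(\lambda z-\lambda^2vT/2)=e^{cx^2}.$$
Taking $w=e^{-cx^2}$ and adding over the four sequences gives the bound $4e^{-cx^2}+12nae^{-br}$. For large $T$, the last term is at most $e^{-c(\ln T)^2}\le e^{-cx^2}$. $\square$

We use Lemma 6.2 twice. First, for fixed $\theta>0$, let
$$G_T(\theta)=\Big\{\max_{j\le k_T}|D_j|<\theta\gamma_T\Big\}.$$
The choice $x=\theta(\ln T\,\ln\ln T)^{1/2}$ gives, for large $T$,
$$P(G_T(\theta)^c)\le5(k_T+1)\,T^{-c\theta^2\ln\ln T}=o(T^{-\delta})\quad\text{for every }\delta>0. \tag{6.4}$$

Second, take $T=2^m$, $j\le2^m$ and $cx^2=2\ln((j+1)m)$, which is admissible for large $m$. The resulting bounds $5(j+1)^{-2}m^{-2}$ are summable over $(j,m)$. Apply the Borel–Cantelli lemma, and place each real $T$ in an interval $(2^{m-1},2^m]$. For a constant $C$ we obtain, almost surely for all large $T$,
$$|D_j|\le C\Big(\frac{\ln(j+1)+\ln\ln T}{T}\Big)^{1/2}\quad\text{for all }j\le T. \tag{6.5}$$
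The right side is $o(\gamma_T)$ uniformly in $j\le T$. Hence, almost surely, $G_T(\theta)$ occurs for all large $T$.

### 6.2 Proof of Propositions 3.1(2), 3.2(2) and 3.3

Take $T$ so large that $k_T\ge K$ and $2\gamma_T\le|a_K|$. On $G_T(1)$ we have $|\hat a_{KT}|>\gamma_T$, while $|\hat a_{jT}|=|D_j|<\gamma_T$ for $K<j\le k_T$. Therefore
$$\hat k_T=K\quad\text{and}\quad\hat f_T-f=\sum_{j=0}^KD_je_j\qquad\text{on }G_T(1). \tag{6.6}$$
With (6.4) and (6.5), this proves Proposition 3.1(2).

For any $f$, orthonormality gives
$$\|\hat f_T-f\|^2=\sum_{j\le\hat k_T}D_j^2+\sum_{j>\hat k_T}a_j^2. \tag{6.7}$$
Both this quantity and $\sum_{j\le K}D_j^2$ are at most $4M^2(k_T+1)+\|f\|^2=\mathcal O(T)$, and they coincide on $G_T(1)$. By (6.4), their expectations differ by $o(1/T)$. So (3.1) follows from (6.3).

Finally, on $G_T(1)$,
$$\|\hat f_T-f\|_\infty\le M\sum_{j\le K}|D_j|\le M(K+1)\gamma_T .$$
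Since $\gamma_T\to0$, (6.4) gives the first assertion of Proposition 3.3. Applying (6.5) to the middle term gives (3.2). $\square$

### 6.3 Proof of Proposition 3.4

We use the classical method of large and small blocks (Bernstein, 1927; Rosenblatt, 1956). Fix real numbers $\lambda_0,\dots,\lambda_K$ and put
$$Y_t=\sum_{j\le K}\lambda_j(e_j(X_t)-a_j),\qquad s^2=\int_{\mathbb R}\operatorname{Cov}(Y_0,Y_u)\,du.$$
By (6.4), (6.6) and Lévy's continuity theorem, it is enough to show that
$$\mathrm E\exp\Big(\frac{i}{\sqrt T}\int_0^TY_t\,dt\Big)\to e^{-s^2/2}.$$
As $Y$ is bounded, (6.2) and (6.3) hold for $Y$, with another constant $v$ and with limit $s^2$.

Let $n=\lceil T^{2/3}\rceil$, $h=T/n$ and
$$Z_k=\frac1{\sqrt T}\int_{(k-1)h}^{kh-\sqrt h}Y_t\,dt,\qquad 1\le k\le n.$$
The omitted part of $[0,T]$ has measure $n\sqrt h=o(T)$, so its contribution tends to 0 in $L^2(P)$ by (6.2). Splitting off one factor at a time, and applying (6.1) to real and imaginary parts, we get
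$$\big|\mathrm Ee^{i(Z_1+\dots+Z_n)}-(\mathrm Ee^{iZ_1})^n\big|\le16\,nae^{-b\sqrt h}\to0 .$$
Now $\mathrm EZ_1=0$, $|Z_1|=\mathcal O(T^{-1/6})$ uniformly, and $n\mathrm EZ_1^2\to s^2$ by (6.3). Taylor's formula gives $\mathrm Ee^{iZ_1}=1-(s^2/2+o(1))/n$, whose $n$-th power tends to $e^{-s^2/2}$. $\square$

This completes the proof of superefficiency. The remaining subsections treat the complementary statements.

### 6.4 Proof of Propositions 4.1(2) and 4.2

Let $\theta=\min(\varepsilon,\varepsilon')$. Since $f\in\mathcal F_1$, we have $q_T\to\infty$, so $|a_{q_T}|>(1+\varepsilon)\gamma_T$ for large $T$. On $G_T(\theta)$ it follows that $|\hat a_{q_TT}|>\gamma_T$, while $|\hat a_{jT}|<\gamma_T$ for $q'_T<j\le k_T$. Thus
$$G_T(\theta)\subset E_T. \tag{6.8}$$
As in Section 6.2, the complement of $G_T(\theta)$ has probability $o(T^{-\delta})$ and contributes $o(1/T)$ to the risk. By (6.7) and (6.2),
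$$\mathrm E\|\hat f_T-f\|^2\le\frac{v(q'_T+1)}{T}+\sum_{j>q_T}a_j^2+o(1/T),$$
which proves Proposition 4.1(2).

In Proposition 4.2 we have $q_T\le q'_T=\mathcal O(\ln T)=o(k_T)$. By (6.8), almost surely for all large $T$,
$$\|\hat f_T-f\|_\infty\le M\sum_{j\le q'_T}|D_j|+M\sum_{j>q_T}|a_j| .$$
The first sum is $\mathcal O(\ln T\,(\ln\ln T/T)^{1/2})$ by (6.5). The second is $\mathcal O(|a_{q_T+1}|)=\mathcal O(\gamma_T)$, which is smaller. $\square$

### 6.5 Proof of Proposition 5.1

Here we follow Bosq and Blanke. The occupation formula, applied to the positive and negative parts of $e_j$, gives $\int_E(f_{T,0}-f)e_j\,d\mu=D_j$. By Bessel's inequality, for every $J$,
$$T\,\mathrm E\|f_{T,0}-f\|^2\ge\sum_{j\le J}T\,\mathrm ED_j^2 .$$
Use (6.3), then let $J\to\infty$. $\square$

### 6.6 Proof of the statements under $H_1$

As in the original paper, second moments suffice. The inequality of Davydov (1968),
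$$|\operatorname{Cov}(U,V)|\le C_p\,\alpha(\sigma(U),\sigma(V))^{1-2/p}\,\|U\|_p\|V\|_p,$$
gives $\sup_j\mathrm ED_j^2=\mathcal O(1/T)$. By Chebyshev's inequality,
$$P(G_T(\theta)^c)=\mathcal O\big(k_T/(T\gamma_T^2)\big)=\mathcal O(T^{\beta+2\gamma-1}).$$
The deterministic relations (6.6)–(6.8) remain valid, so both probability bounds follow.

In (6.7), the first sum has mean $\mathcal O(k_T/T)=\mathcal O(T^{\beta-1})$, and the second never exceeds $\|f\|^2$. If $f\in\mathcal F_1$, the second sum is at most $\sum_{j>q_T}a_j^2$ on $G_T(\theta)$, which gives Proposition 4.1(1). If $f\in\mathcal F_0$ and $T$ is large, it vanishes unless $|D_K|\ge|a_K|/2$. This event has probability $\mathcal O(1/T)$, which gives Proposition 3.2(1). $\square$

### 6.7 Proof of Remark 3.1

On $[0,1]$ take $e_0=1$ and $e_j(x)=\sqrt2\cos(\pi jx)$ for $j\ge1$. For a given large $T$, let $f=1+\frac12\gamma_Te_1$. Let $X$ be the stationary Markov process that is redrawn independently from $f$ at the points of a Poisson process of rate 1. Then $K=1$, $M=\sqrt2$ and $\alpha_X(u)\le e^{-u}$.

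On $G_T(1/2)$ we have $\hat k_T=0$, so $\|\hat f_T-f\|^2=\gamma_T^2/4$. The bound (6.4) depends on the process only through $M,a,b$. Hence the supremum of $T\,\mathrm E\|\hat f_T-f\|^2$ over these processes is at least $(\frac14+o(1))\ln T\,\ln\ln T$, which is unbounded.

Now fix $M,a,b,K_0$ and $\eta>0$, and consider only processes with $K\le K_0$ and $|a_K|\ge\eta$. Then $\|f\|^2\le(K_0+1)M^2$, and the risk computation of Section 6.2 is uniform over this class. By (6.2),
$$\limsup_{T\to\infty}\ \sup_X\ T\,\mathrm E\|\hat f_T-f\|^2\le\frac{8aM^2(K_0+1)}{b}.\qquad\square$$
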